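\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Nin}{\mathcal{N}^{in}}
\newcommand{\Nout}{\mathcal{N}^{out}}

\title{A Short Convergence Proof for Asynchronous Stochastic Gradient Tracking on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kungurtsev, Morafah, Javidi and Scutari proposed an asynchronous stochastic gradient tracking method for nonconvex optimization on directed graphs and stated a sublinear ergodic rate for it. We give a short, self-contained proof of that rate. When variables are indexed by the iteration that produced them, delayed consensus and robust tracking reduce to one scalar averaging recursion, read forward and backward in time. A single discounted sum of past step lengths then bounds the consensus error, the tracking error and the correlation between the noise and the iterates. The proof uses no virtual nodes or augmented matrices, and the stepsizes need not be monotone or initially small.
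\end{abstract}

\section{Introduction}
A network of $m$ agents seeks a stationary point of
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb{R}^n} F(x)\triangleq\sum_{i=1}^m f_i(x),\qquad f_i(x)=\E_\zeta[f_i(x,\zeta)],
\end{equation}
where agent $i$ can only sample noisy gradients of its own $f_i$. Messages travel along a digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ without self-loops. Agent $i$ receives from $\Nin_i=\{j:(j,i)\in\mathcal{E}\}$ and sends to $\Nout_i=\{j:(i,j)\in\mathcal{E}\}$.

\begin{assumption}\label{as:problem}
\begin{enumerate}
\item Each $\nabla f_i$ is $L$-Lipschitz, and $F_*=\inf F>-\infty$.
\item $\mathcal{G}$ is strongly connected.
\end{enumerate}
\end{assumption}

Our subject is the main theorem of Kungurtsev, Morafah, Javidi and Scutari~\cite[Theorem III.1]{KMJS}, which gives the convergence rate of an asynchronous method for~\eqref{eq:prob}. A proof has three things to control: 1) consensus with delayed information, 2) gradient tracking with delayed information, and 3) noise that remains in the tracker and is therefore correlated with the iterates.

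\textbf{Previous Works} The deterministic version of the method is due to Tian, Sun and Scutari~\cite{TSS}. They remove the delays by adding virtual nodes, as in~\cite{NO}, and analyze two augmented systems, one for consensus and one for tracking.

The proof in~\cite{KMJS} imports five results from~\cite{TSS}: a mixing lemma and a perturbation bound for each system, and a summation lemma. It discards the inner product of the gradient with the tracker noise on the ground that this noise has mean zero. That step needs a further argument, because both factors depend on the same samples. Estimate~\eqref{eq:cross} below supplies one.

Zhu et al.~\cite{RFAST} also work with two augmented systems. They treat more general topologies by a descent argument over time windows.

Recent synchronous analyses cover static digraphs~\cite{LLY}, periodic digraphs~\cite{WHAY}, and time-varying doubly stochastic networks with convex~\cite{Alg} or nonconvex~\cite{SHP} objectives. They determine how the rate depends on the number of agents, which we do not attempt. They do not cover asynchrony with delays.

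Several of our tools are borrowed. Expanding the iterates in impulse responses, and comparing them with a common sequence through a discounted sum of steps, goes back to Tsitsiklis, Bertsekas and Athans~\cite{TBA}. The contraction in Lemma~\ref{lem:avg} is Doeblin's argument (see~\cite{Sen}), and relating push-sum to consensus by transposition is standard (see~\cite{NOl}). Telescoping the gradient differences in the tracker is used in~\cite{LLY,WHAY}. Decoupling noise by comparison with an earlier iterate is familiar from Markovian sampling~\cite{SSY}. The final summation follows~\cite{RS,KR}.

\textbf{Contributions} We prove the theorem of~\cite{KMJS} without using any result of the works above. There are two simplifications. First, one lemma about a scalar sequence replaces both augmented systems. Second, one scalar $r_k$ replaces the coupled consensus and tracking estimates, and it also bounds the correlated noise. The theorem then follows from a one-step descent inequality. The bound on the initial stepsize required in~\cite{KMJS} turns out to be unnecessary. Remark~\ref{rem:reading} records two misprints in the original formulation that must be corrected for it to be true.

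\section{Algorithm}
We recall the method of~\cite{KMJS}. Agent $i$ keeps an iterate $x_i$, an outgoing value $v_i$, a tracker $z_i$, counters $\rho_{ji}$ of mass sent, buffers $\tilde\rho_{ij}$ of mass received, and time stamps $\tau_{ij}$. Initially $z_i^0$ is a stochastic gradient of $f_i$ at $0$, $\tilde\rho^0_{ij}=0$, $\tau_{ij}^{-1}=-1$, and $x_i^t=v_i^t=\rho_{ij}^t=0$ for all $t\le0$.

At iteration $k\ge0$ a single agent $i=i^k$ is active, with delays $d_j^k$. It sets $\tau^k_{ij}=\max\{\tau^{k-1}_{ij},k-d_j^k\}$ for $j\in\Nin_i$ and takes three steps.

\texttt{(S1) Descent:} With a deterministic stepsize $\gamma^k>0$,
\[
v_i^{k+1}=x_i^k-\gamma^kz_i^k .
\]

\texttt{(S2) Consensus:}
\[
x_i^{k+1}=w_{ii}v_i^{k+1}+\sum_{j\in\Nin_i}w_{ij}v_j^{\tau^k_{ij}} .
\]

\texttt{(S3) Tracking:} The agent draws a stochastic gradient $g_k$ of $f_i$ at $x_i^{k+1}$. With $g_k^-$ its preceding sample (at first $z_i^0$), it computes
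\begin{gather*}
s_k=z_i^k+\sum_{j\in\Nin_i}\big(\rho_{ij}^{\tau_{ij}^k}-\tilde\rho_{ij}^k\big)+g_k-g_k^-,\\
z_i^{k+1}=a_{ii}s_k,\qquad
\rho_{ji}^{k+1}=\rho_{ji}^k+a_{ji}s_k\quad(j\in\Nout_i),\qquad
\tilde\rho_{ij}^{k+1}=\rho_{ij}^{\tau_{ij}^k}\quad(j\in\Nin_i).
\end{gather*}
All other variables keep their values.

\begin{assumption}\label{as:alg}
\begin{enumerate}
\item $W=(w_{ij})$ is row-stochastic and $A=(a_{ij})$ is column-stochastic. For some $\bar m\in(0,1)$ we have $w_{ij},a_{ij}\ge\bar m$ if $j\in\Nin_i\cup\{i\}$. The other entries are zero.
\item Every agent is active at least once in any $T$ consecutive iterations.
\item All delays satisfy $0\le d_j^k\le D$.
\item Given all earlier samples, $g_k$ has conditional mean $\bar g_k\triangleq\nabla f_{i^k}(x_{i^k}^{k+1})$, and $\E|g_k-\bar g_k|^2\le\sigma^2$. Likewise, $z_i^0$ has mean $\nabla f_i(0)$ and variance at most $\sigma^2$.
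\end{enumerate}
\end{assumption}

The schedule $(i^k,d^k)_{k\ge0}$ is arbitrary but fixed. Our constants do not depend on it, so conditioning extends the results to random schedules that are independent of the sampling.

\section{Convergence}
We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$. Gradients grow at most linearly, so by induction all iterates have finite norm $\|\cdot\|$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $m,\bar m,T,D,L$. The constants $C,C_1,C_2$ are of this kind. Put
\[
B=2T+D,\qquad N=mB,\qquad \eta=\bar m^{N},\qquad \lambda=(1-\eta)^{1/(2N)}\in(0,1).
\]

\subsection{Preliminaries}
The following lemma is the only place where connectivity is used.

\begin{lemma}[Delayed averaging]\label{lem:avg}
Let $(\mu_{ij})$ be $W$ or $A^T$, and give each integer $t$ a label $\iota(t)\in\mathcal{V}$. For $t\ge1$ and each $j$ with $\mu_{\iota(t)j}>0$, let $b_j(t)\in[t-B,t-1]$ be an integer with label $j$. Suppose that for $j=\iota(t)$ it is the largest integer below $t$ with that label. Define
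\[
u_t=0\quad(t<0),\qquad u_0=1,\qquad u_t=\sum_j\mu_{\iota(t)j}\,u_{b_j(t)}\quad(t\ge1).
\]
Then there is $u_\infty\in[\eta,1]$ such that $|u_t-u_\infty|\lesssim\min\{1,\lambda^{2t}\}\le\lambda^t$ for all $t\in\mathbb{Z}$.
\end{lemma}
\begin{proof}
For $l\ge0$, let $I_l$ be the smallest interval containing $u_{l-B+1},\dots,u_l$. Each later term is an average of its $B$ predecessors, so it lies in $I_l$. In particular the intervals are nested.

Take $t\in(l+N-B,\,l+N]$. By strong connectivity, at most $m-1$ jumps of the form $t'\mapsto b_j(t')$ lead from $t$ to an integer with label $\iota(l)$. That integer is at least $t-(m-1)B>l$. From there, label-preserving jumps skip no integer with this label, so they reach $l$. The whole chain has at most $t-l\le N$ jumps, each of weight at least $\bar m$. Expanding the recursion along it writes $u_t$ as an average of points of $I_l$, with weight at least $\eta$ on $u_l$. Hence
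\[
I_{l+N}\subseteq\eta u_l+(1-\eta)I_l .
\]
Since $I_0\subseteq[0,1]$ and $u_0=1$, it follows that $I_N\subseteq[\eta,1]$ and that $I_t$ has length at most $(1-\eta)^{\lfloor t/N\rfloor}\lesssim\lambda^{2t}$. Let $u_\infty$ be the common point of the intervals. This proves the bound for $t\ge0$, and for $t<0$ it is trivial.
\end{proof}

To avoid boundary cases, extend the schedule to $t<0$ by $i^t=i^{t+T}$ and $\tau_{ij}^t=t$. For such $t$ put $g_t=z^0_{i^t}$ and $\bar g_t=\nabla f_{i^t}(0)$. Then, for every $t\in\mathbb{Z}$, the last activation $p_j(t)$ of agent $j$ strictly before $t$ satisfies $p_j(t)\ge t-T$. The stamps $\tau^t_{ij}$ are nondecreasing in $t$, and $t-D\le\tau_{ij}^t\le t$ when $i=i^t$.

All errors will be measured against the discounted sum of step lengths
\begin{equation}\label{eq:r}
r_k=\lambda^kr_0+\sum_{l=0}^{k-1}\lambda^{k-l}\delta_l,\qquad\text{where}\quad
\delta_l=\gamma^l\|z_{i^l}^l\|,\quad r_0=\max_j|\nabla f_j(0)| .
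\end{equation}
Read forward in time, Lemma~\ref{lem:avg} gives consensus.

\begin{lemma}[Consensus]\label{lem:cons}
There are deterministic $\psi_l\in[\eta,1]$ such that the sequence defined by $y_k=0$ for $k\le0$ and $y_{k+1}=y_k-\psi_k\gamma^kz^k_{i^k}$ for $k\ge0$ satisfies
\begin{equation}\label{eq:cons}
\|x_j^t-y_k\|+\|v_j^t-y_k\|+\|y_t-y_k\|\lesssim\lambda^{t-k}r_k
\end{equation}
for all agents $j$, all $k\ge0$ and all integers $t\le k$.
\end{lemma}
\begin{proof}
Let $\hat v_t=v_{i^t}^{t+1}$ be the value produced at iteration $t$. Then $\hat v_t=0$ for $t<0$, and $v_j^t=\hat v_{p_j(t)}$. With $p=p_i(t)$, step (S2) gives
\begin{equation}\label{eq:x}
x_i^t=w_{ii}\hat v_p+\sum_{j\in\Nin_i}w_{ij}\,\hat v_{p_j(\tau_{ij}^p)} .
\end{equation}
(If $p<0$, both sides are zero.) All time indices on the right lie in $[t-B,t-1]$.

For $t\ge0$, take $i=i^t$ and substitute~\eqref{eq:x} in (S1). This shows that $\hat v_t$ obeys the recursion of Lemma~\ref{lem:avg} for $W$, with the added input $-\gamma^tz^t_{i^t}$. By linearity,
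\[
\hat v_t=-\sum_{l\ge0}P_{t,l}\,\gamma^lz_{i^l}^l ,
\]
where $t\mapsto P_{l+t,l}$ is the sequence $u$ of that lemma for the schedule shifted by $l$. Let $\psi_l$ be its limit. Since $P_{t,l}=0$ for $l>t$, every $t<k$ satisfies
\[
\|\hat v_t-y_k\|\le\sum_{l=0}^{k-1}|P_{t,l}-\psi_l|\,\delta_l\lesssim\sum_{l=0}^{k-1}\lambda^{t-l}\delta_l\le\lambda^{t-k}r_k .
\]
Both $x_j^t$ and $v_j^t$ are averages of $\hat v_{t-B},\dots,\hat v_{t-1}$, which bounds the first two terms of~\eqref{eq:cons}. The third is at most $\sum_{\max\{t,0\}\le l<k}\delta_l\le\lambda^{t-k}r_k$.
\end{proof}

Let $\bar z_i^k$ be the noise-free tracker. It is obtained by running (S3) along the same iterates $x$, with every sample, including $z_i^0$, replaced by the exact gradient. Read backward in time, Lemma~\ref{lem:avg} shows that the tracker forgets old samples and gives almost the same total weight to each agent.

\begin{lemma}[Tracking]\label{lem:track}
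For each agent $i$ and each $k\ge0$ there are deterministic numbers $\theta_i^k\in[\bar m\eta,1]$ and $\kappa_t$, $-T\le t<k$, such that
\begin{equation}\label{eq:kernel}
z_i^k=\sum_t\kappa_tg_t,\qquad \bar z_i^k=\sum_t\kappa_t\bar g_t,\qquad
|\kappa_t|\lesssim\lambda^{2(k-t)},\qquad
\Big|\sum_{t:\,i^t=j}\kappa_t-\theta_i^k\Big|\lesssim\lambda^{2k}\quad(j\in\mathcal{V}).
\end{equation}
\end{lemma}
\begin{proof}
Let $p=p_i(k)$. If $p<0$, then $k<T$ and $z_i^k=g_p$, so we can take $\kappa_p=\theta_i^k=1$ and all other $\kappa_t=0$. Assume now that $p\ge0$, so that $z_i^k=a_{ii}s_p$.

For $t\in\mathbb{Z}$ and $j\in\Nout_{i^t}$, let $\nu_j(t)$ be the first activation $l$ of $j$ with $\tau^l_{ji^t}>t$. For $j=i^t$, let $\nu_j(t)=t^+$ be the next activation of $i^t$. In both cases $t<\nu_j(t)\le t+D+T$.

In (S3), the counter difference on an edge is the sum of the shares sent at times $t$ with $\text{old stamp}\le t<\text{new stamp}$. The retained share stays in the tracker until the next activation. So, for $t\ge0$, the share $a_{ji^t}s_t$ enters exactly one later sum, namely $s_{\nu_j(t)}$:
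\begin{equation}\label{eq:s}
s_l=e_l+\sum_{t\ge0,\ j:\ \nu_j(t)=l}a_{ji^t}s_t\qquad(l\ge0).
\end{equation}
Here $e_l=g_l-g_l^-$, except at an agent's first activation, where its initial tracker cancels $g_l^-$ and $e_l=g_l$.

Define
\[
q_t=0\quad(t>p),\qquad q_p=1,\qquad q_t=\sum_ja_{ji^t}\,q_{\nu_j(t)}\quad(t<p).
\]
Then $u_t=q_{p-t}$ is the sequence of Lemma~\ref{lem:avg} for $A^T$, with $\iota(t)=i^{p-t}$ and $b_j(t)=p-\nu_j(p-t)$. Since $p\ge k-T$, we obtain $|q_t-u_\infty|\lesssim\lambda^{2(k-t)}$ for all $t$.

Multiply~\eqref{eq:s} by $q_l$ and sum over $0\le l\le p$. The shares contribute $\sum_{t=0}^{p-1}q_ts_t$, which cancels against the left side and leaves
\[
s_p=\sum_{t=0}^pq_te_t=\sum_{t=0}^p(q_t-q_{t^+})\,g_t .
\]
Set $\kappa_t=a_{ii}(q_t-q_{t^+})$ for $0\le t\le p$, set $\kappa_t=0$ otherwise, and let $\theta_i^k=a_{ii}u_\infty$. The bound on $\kappa_t$ follows from $t^+\le t+T$. The sum of $\kappa_t$ over the activations of $j$ telescopes to $a_{ii}q_{t_j}$, where $t_j\in[0,T)$ is the first activation of $j$. This gives the last bound. The same computation applies to $\bar z_i^k$.
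\end{proof}

It remains to define the merit function of~\cite{KMJS}. Let $h^k$ stack the vectors $x_j^k,v_j^k,\dots,v_j^{k-D}$ of all agents. The tracking, consensus and stationarity errors are
\begin{equation}\label{eq:err}
E_{\rm t}^k=\Big|\bar z_{i^k}^k-\xi^k\sum_j\nabla f_j(x_j^k)\Big|^2,\qquad
E_{\rm c}^k=\big|h^k-\mathbf{1}\otimes x_\psi^k\big|^2,\qquad
E_{\rm z}^k=\big|\bar z_{i^k}^k\big|^2,
\end{equation}
and $M^k=\E[E_{\rm t}^k+E_{\rm c}^k+E_{\rm z}^k]$. As $A$ is column-stochastic, the sum in $E_{\rm t}^k$ is the total noise-free mass, held or in transit. In~\cite{KMJS}, $\xi^k$ is a particular number in $[0,1]$ and $x_\psi^k$ is a particular convex combination of the blocks of $h^k$, with weights determined by the schedule. We allow any such choice.

\subsection{Convergence Theory}

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} hold. Put $\Delta=F(0)-F_*+\max_j|\nabla f_j(0)|^2$ and $S_k=\sum_{l=0}^k(\gamma^l)^2$. There are $C,\bar\gamma>0$, depending only on $m,\bar m,T,D,L$, such that for every stepsize sequence and every $k$,
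\begin{equation}\label{eq:main}
\sum_{l=0}^k\gamma^lM^l\le C\,(\Delta+\sigma^2S_k)\,e^{CS_k}.
\end{equation}
The exponential factor can be omitted if all $\gamma^l\le\bar\gamma$. In particular, if $\sum_l\gamma^l=\infty$ and $\sum_l(\gamma^l)^2<\infty$, then for some $C'$ independent of $k$,
\begin{equation}\label{eq:ergodic}
\frac{\sum_{l=0}^k\gamma^lM^l}{\sum_{l=0}^k\gamma^l}\le\frac{C'}{\sum_{l=0}^k\gamma^l}\longrightarrow0 .
\end{equation}
The same bounds hold with $\max_j\E|\nabla F(x_j^l)|^2$ in place of $M^l$.
\end{theorem}

\begin{proof}
Write $G_k=\|\nabla F(y_k)\|$.

\emph{Step 1: the search direction.} By~\eqref{eq:kernel}, for every agent $i$,
\[
\bar z_i^k-\theta_i^k\nabla F(y_k)
=\sum_t\kappa_t\big[\nabla f_{i^t}(x_{i^t}^{t+1})-\nabla f_{i^t}(y_k)\big]
+\sum_j\Big[\sum_{t:\,i^t=j}\kappa_t-\theta_i^k\Big]\nabla f_j(y_k).
\]
By~\eqref{eq:cons}, the first sum has norm $\lesssim\sum_{t<k}\lambda^{2(k-t)}\lambda^{t-k}r_k\lesssim r_k$. So does the second, because $\|\nabla f_j(y_k)\|\le r_0+L\|y_k-y_0\|\lesssim\lambda^{-k}r_k$. Moreover, $z_i^k-\bar z_i^k=\sum_t\kappa_t(g_t-\bar g_t)$ and $\sum_t|\kappa_t|\lesssim1$. Thus
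\begin{equation}\label{eq:dir}
\|\bar z_i^k-\theta_i^k\nabla F(y_k)\|\lesssim r_k,\qquad
\|z_i^k-\bar z_i^k\|\lesssim\sigma,\qquad
\delta_k\lesssim\gamma^k(G_k+r_k+\sigma),
\end{equation}
where the third bound follows from the first two.

The point $y_t$ depends only on samples drawn before $g_t$, and it is $0$ for $t\le0$. Hence $\E\langle\nabla F(y_t),g_t-\bar g_t\rangle=0$. Subtracting these zeros, then applying the Cauchy--Schwarz inequality and~\eqref{eq:cons}, gives
\begin{equation}\label{eq:cross}
\big|\E\langle\nabla F(y_k),z_i^k-\bar z_i^k\rangle\big|
=\Big|\sum_t\kappa_t\,\E\langle\nabla F(y_k)-\nabla F(y_t),\,g_t-\bar g_t\rangle\Big|
\lesssim\sum_{t<k}\lambda^{k-t}r_k\,\sigma\lesssim\sigma r_k .
\end{equation}

\emph{Step 2: descent.} The gradient of $F$ is $mL$-Lipschitz, $\psi_k\le1$, and $\psi_k\theta^k_{i^k}\ge\bar m\eta^2$. Therefore~\eqref{eq:dir} and~\eqref{eq:cross} give
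\begin{align*}
\E F(y_{k+1})&\le\E F(y_k)-\psi_k\gamma^k\,\E\langle\nabla F(y_k),z_{i^k}^k\rangle+\tfrac{mL}{2}\delta_k^2\\
&\le\E F(y_k)-\bar m\eta^2\gamma^kG_k^2+C\gamma^kr_k(G_k+\sigma)+\tfrac{mL}{2}\delta_k^2 .
\end{align*}
By~\eqref{eq:r} and convexity of the square,
\[
r_{k+1}^2\le(\lambda r_k+\delta_k)^2\le\lambda r_k^2+\frac{\delta_k^2}{1-\lambda}.
\]
Add the two inequalities, bound $\delta_k$ by~\eqref{eq:dir}, and use
\[
C\gamma^kr_k(G_k+\sigma)\le\frac{1-\lambda}{2}\,r_k^2+\frac{C^2}{1-\lambda}(\gamma^k)^2(G_k^2+\sigma^2).
\]
With $V_k=\E F(y_k)-F_*+r_k^2$ and $c=\min\{\bar m\eta^2,(1-\lambda)/2\}$, the result is
\begin{equation}\label{eq:lyap}
V_{k+1}+c\,(\gamma^kG_k^2+r_k^2)\le V_k+C_1(\gamma^k)^2(G_k^2+r_k^2+\sigma^2).
\end{equation}

\emph{Step 3: summation.} A gradient step of size $1/(mL)$ cannot take $F$ below $F_*$, so $|\nabla F|^2\le2mL(F-F_*)$. Hence $G_k^2+r_k^2\lesssim V_k$, and the right side of~\eqref{eq:lyap} is at most $(1+C_2(\gamma^k)^2)V_k+C_1\sigma^2(\gamma^k)^2$. Since $V_0=\Delta$, induction yields
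\begin{equation}\label{eq:sum}
V_{k+1}+c\sum_{l=0}^k(\gamma^lG_l^2+r_l^2)\le(\Delta+C_1\sigma^2S_k)\,e^{C_2S_k}.
\end{equation}

By~\eqref{eq:cons}, every block of $h^k$, and hence $x_\psi^k$, is at distance $\lesssim r_k$ from $y_k$ in the norm $\|\cdot\|$. In particular $\|\sum_j\nabla f_j(x_j^k)-\nabla F(y_k)\|\lesssim r_k$. Together with~\eqref{eq:dir}, this gives
\begin{equation}\label{eq:merit}
\E E_{\rm c}^k\lesssim r_k^2,\qquad
\E E_{\rm t}^k\lesssim(\theta_{i^k}^k-\xi^k)^2G_k^2+r_k^2,\qquad
M^k+\max_j\E|\nabla F(x_j^k)|^2\lesssim G_k^2+r_k^2 .
\end{equation}
As $\max\{1,\gamma^l\}\le e^{S_k}$ for $l\le k$, \eqref{eq:sum} and~\eqref{eq:merit} prove~\eqref{eq:main}, and~\eqref{eq:ergodic} follows.

Finally, suppose that all stepsizes are at most $\bar\gamma=\min\{1,c/(2C_1)\}$. Then $C_1(\gamma^k)^2(G_k^2+r_k^2)\le\frac c2(\gamma^kG_k^2+r_k^2)$, so~\eqref{eq:lyap} telescopes directly. This gives~\eqref{eq:main} without the exponential.
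\end{proof}

\begin{corollary}
Let $\gamma^k=(k+1)^{-\alpha}$ with $\alpha\in(1/2,1]$, and take $\xi^k=\theta_{i^k}^k$. Then
\[
\min_{k/2\le l\le k}M^l=o\big(k^{-(1-\alpha)}\big),\qquad
\E\big[E_{\rm c}^k+E_{\rm t}^k\big]=O(k^{-2\alpha})=o(1/k).
\]
\end{corollary}
\begin{proof}
Over $k/2\le l\le k$, the sum of $\gamma^lM^l$ tends to zero by~\eqref{eq:main}, while the sum of $\gamma^l$ is of order $k^{1-\alpha}$. This proves the first claim. By~\eqref{eq:sum}, $V_k$ is bounded, and hence so are $G_k$ and $r_k$. Then~\eqref{eq:dir} gives $\delta_k=O(\gamma^k)$, and splitting the sum~\eqref{eq:r} at $k/2$ gives $r_k=O(k^{-\alpha})$. Now apply~\eqref{eq:merit}.
\end{proof}

For a fixed horizon $k$, the constant stepsize $(k+1)^{-1/2}$ has $S_k=1$. Then~\eqref{eq:main} bounds the average of $M^0,\dots,M^k$ by $O(1/\sqrt k)$, the usual rate of nonconvex SGD.

\begin{remark}[Relation to the statement in~\cite{KMJS}]\label{rem:reading}
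Inequality~\eqref{eq:ergodic} is Theorem III.1 of the arXiv version of~\cite{KMJS}, without its restriction on $\gamma^0$ and with two misprints corrected.
\begin{enumerate}
\item The printed conclusion lacks the denominator on the left of~\eqref{eq:ergodic}. It cannot hold in that form, since its left side is at least $\gamma^0|\nabla f_{i^0}(0)|^2$ and its right side tends to zero. The proof and the corollary in~\cite{KMJS} both work with boundedness of $\sum_l\gamma^lM^l$, which is~\eqref{eq:ergodic}.
\item We define $\bar z$ as~\cite{KMJS} does in words. The formula printed there omits the exchanged mass and would reduce $\bar z_i^k$ to a local gradient, which need not vanish at a solution.
\end{enumerate}
Our assumptions also spell out what the proof in~\cite{KMJS} uses implicitly: a finite $F_*$, the positive diagonal weights of~\cite{TSS}, unbiasedness given the past, and a schedule that does not depend on the samples. If the total mass in $E_{\rm t}^k$ is read as $\sum_j\bar z_j^k$, without the mass in transit, Theorem~\ref{th:conv} still holds, because~\eqref{eq:dir} bounds every $\bar z_j^k$.
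\end{remark}

\section{Conclusion}
The convergence of asynchronous stochastic gradient tracking on digraphs follows from one scalar averaging lemma, applied in both directions of time, and one descent inequality for $\E F(y_k)+r_k^2$. The argument accounts for the correlation between the tracker noise and the iterates, and it covers every square-summable, nonsummable stepsize sequence. As in the earlier asynchronous analyses, the constants are exponential in $m(T+D)$, and we have not tried to improve them.

\end{document}
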